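# Guaranteed coverage at every local optimum for high-dimensional Gaussian densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the locational optimization problem for $k$ sensors, equivalently $k$-means or vector quantization, with a Gaussian density on $\mathbb R^d$. Guarantees on the cost reached by the Lloyd descent usually come from its initialization. We show that in high dimension they follow from local optimality alone. For the standard Gaussian, every local minimum is within an additive $2+O((\ln k)^{3/2}/\sqrt d)$ of the global minimum. Other centroidal configurations miss it by $(2-o(1))\ln k$ when $k\to\infty$ and $\ln k=o(d)$. For the same density and $4\le k\le d+1$, the continuous-time Lloyd descent comes within an additive constant of the global minimum from every affinely independent start. The time needed is $O(\ln k)$ times a factor logarithmic in the size and conditioning of the start. Finally, for $k\le e^{O(d)}$ and any covariance of bounded condition number, every local minimum is within a factor $1+O(d^{-1/8})$ of Shannon's distortion-rate function, evaluated at the entropy of its cell masses.

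## 1. Introduction

A basic problem in *sensor coverage* is to place $k$ sensors so that the mean squared distance from a random event to the nearest sensor is small. Cortés et al. [1] addressed it with the *Lloyd descent*, in which each sensor moves towards the centroid of its Voronoi cell. In higher dimensions the same problem is $k$-means clustering or vector quantization, and the same method is the standard way to design a quantizer [2].

The descent is local, and it is not clear how good its outcome is. Deshpande [3] obtained an $O(\log k)$ guarantee by choosing the initial configuration with weighted-$D^2$ sampling. In his simulations, however, the final cost was practically the same after a uniform random start. This suggests asking whether *every* local optimum is good.

In this paper we answer this question for Gaussian densities in high dimension. For the standard Gaussian, one sensor at the origin has cost $d$. We call the reduction below this value the *gain*. If $k\to\infty$ and $\ln k=o(d)$, the optimal gain is $(2-o(1))\ln k$, while some centroidal configurations have gain less than $1$. We prove three results.

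1. For the standard Gaussian, every local minimum has the optimal gain up to an additive $2$ when $k\le d$. The loss is $2+o(1)$ when $\ln k=o(d^{1/3})$, and it is a vanishing fraction of the gain when $k\to\infty$ and $\ln k=o(d)$.
2. For the standard Gaussian and $4\le k\le d+1$, the unmodified continuous-time descent reaches the optimal gain up to an additive constant, with an explicit time bound. From a $D^2$ sample the time is $O(\ln k\ln d)$ with high probability.
3. For up to exponentially many sensors and any well-conditioned covariance, every local minimum asymptotically attains Shannon's bound at its own output entropy.

The first two results compare with the best placement of $k$ sensors. The third compares with all quantizers of the same entropy. None of them improves on [3] in the plane.

The proofs rest on one observation. The second-order optimality condition for a sensor bounds the initial rate at which its cell gains mass when its faces are pushed outwards. By log-concavity, that rate controls the growth at all distances. A local condition thus becomes a global inequality.

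**Organization:** Section 2 discusses related work. Section 3 defines the problem and states the results. Section 4 relates enlarged Voronoi cells to the coverage cost. Sections 5, 6 and 7 prove the three theorems, and Section 8 concludes. One technical estimate is proved in the Appendix.

## 2. Related work

Arthur and Vassilvitskii [4] introduced $D^2$ sampling, and its exact worst-case ratio was recently determined by Reddy [5]. Such bounds, including that of [3], use only that the descent does not increase the cost. Sadeghi et al. [6] obtain a constant factor for subadditive sensing costs by adding chains of sensor relocations.

For the descent itself, limit points are nondegenerate [7], and the iterates converge for analytic densities on compact convex semialgebraic domains [8]. These results do not bound the cost of the limit. On the line, a log-concave density has a unique locally optimal quantizer [9]. Mérigot et al. [10] bound the cost of a variant in which all cells are forced to have equal mass. Their proof uses, as ours does, that cells depend convexly on additive weights. Lu and Zhou [11] analyze Lloyd's algorithm on separated mixtures from a good initialization. We are not aware of a published bound for all local optima of the unconstrained Gaussian problem in high dimension.

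Two earlier ideas guided Section 7. In deterministic annealing, a cluster's critical temperature is proportional to the top eigenvalue of its covariance [12]. That eigenvalue plays a similar role here for ordinary Voronoi cells. Zamir and Feder [13] showed that the error of optimal lattice quantizers is asymptotically Gaussian in normalized relative entropy. We prove and use an analogous property of local optima.

## 3. Coverage problem and the Lloyd descent

### 3.1 Coverage problem formulation

Let $X$ have law $\mu=N(0,\Sigma)$ on $\mathbb R^d$, with density $\phi$ and $0\prec\Sigma\preceq I$. A configuration $P=(p_1,\dots,p_k)$ consists of $k\ge2$ distinct points. Put $D(x)=\min_i|x-p_i|$. The coverage cost is
$$H(P)=\mathrm E\,D(X)^2,$$
and $H_k^*$ is its infimum.

Let $V_i$ be the Voronoi cell of $p_i$ and let $m_i=\mu(V_i)$. Let $\mu_i$ be $\mu$ conditioned on $V_i$, with centroid $\bar p_i$ and covariance $\Gamma_i$. Define
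$$M(x)=\max_i\big(p_i\cdot x-\tfrac12|p_i|^2\big)=\tfrac12\big(|x|^2-D(x)^2\big),\qquad G=\mathrm E\,M(X).$$
The gain is
$$2G=\operatorname{tr}\Sigma-H(P)=\sum_i m_i\big(|\bar p_i|^2-|\bar p_i-p_i|^2\big).\tag{1}$$

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute except in Section 7.

### 3.2 Lloyd descent and stable configurations

The Lloyd descent of [1], with unit gain, is
$$\dot p_i=\bar p_i-p_i.\tag{2}$$
Its equilibria are the *centroidal* configurations.

Let $\tau_i$ be the measure on $\partial V_i$ whose surface density on the face $V_i\cap V_j$ is $\phi(x)/|p_i-p_j|$. If $p_i$ moves with velocity $v$, this face has outward normal velocity $(x-p_i)\cdot v/|p_i-p_j|$. Differentiating over moving cells shows that $H$ is $C^2$, that $\nabla_{p_i}H=2m_i(p_i-\bar p_i)$, and that
$$\tfrac12\nabla^2_{p_i}H[v,v]=m_i|v|^2-\int((x-p_i)\cdot v)^2\,d\tau_i.$$

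We call $P$ *stable* if it is centroidal and
$$\int((x-p_i)\cdot v)^2\,d\tau_i\le m_i\qquad\text{for all }i\text{ and all unit vectors }v.\tag{3}$$
Every local minimum of $H$ is stable. Its points are distinct, because moving one of two coincident sensors lowers the cost. Stability requires only that no *single* sensor can improve the cost by a small move.

The divergence theorem applied to $(x-p_i)\phi$ on $V_i$ gives $(\bar p_i-p_i)\cdot\Sigma^{-1}\bar p_i\le d$. Hence the velocities in (2) grow at most linearly. Also $\frac d{dt}|p_i-p_j|\ge-|p_i-p_j|$, because each centroid lies on its own side of the bisector. The descent therefore exists for all $t\ge0$.

At a centroidal configuration violating (3), the linearization of (2) has a positive eigenvalue. For a $C^1$ map with nonsingular derivative, the initial points converging to fixed points that have an eigenvalue of modulus above $1$ form a null set [14]. Apply this to the time-one map. For almost every start, if the descent converges to a configuration, that configuration is stable.

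### 3.3 Guarantees

For $0<m<1$, let $a=-\Phi^{-1}(m)$, where $\Phi$ is the distribution function of a standard normal variable $Z$. Set
$$h(m)=\mathrm E[Z\mid Z>a]=\Phi'(a)/m.$$
Then $h(1/k)^2=(2+o(1))\ln k$.

**Theorem 1.** *Let $\Sigma=I$ and $k\ge4$. Put $\varepsilon=0$ if $k\le d$, and $\varepsilon=C(\ln k)^{3/2}/\sqrt d$ otherwise. Every stable configuration satisfies*
$$h(1/k)^2-2-\varepsilon\ \le\ d-H(P)\ \le\ d-H_k^*\ \le\ h(1/k)^2.$$
*In particular, $H(P)\le H_k^*+2+\varepsilon$. If $k\le d$ or $\ln k\le cd$, then every cell also has mass at least $ce^{-C\varepsilon}/k$.*

The bound $H(P)\le H_k^*+2$ also holds for $k<4$, since $h(1/4)^2<2$. Condition (3) cannot be dropped. An optimal one-dimensional quantizer placed on a line through the origin is centroidal, and its gain is less than $1$ for every $k$.

For the next result, let $\operatorname{Vol}(P)$ be the $(k-1)$-dimensional volume of the parallelotope spanned by the vectors $p_i-p_k$.

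**Theorem 2.** *Let $\Sigma=I$ and $4\le k\le d+1$. Start the descent (2) from affinely independent points, and put*
$$\rho=\max_i|p_i(0)|,\qquad \sigma=\operatorname{Vol}(P(0))^{1/(k-1)},\qquad B=1+\ln(\ln k+\rho^2)+\ln^+(1/\sigma).$$
*Then, for all $t\ge28B$,*
$$H(P(t))\le H_k^*+41+\frac{28B\ln k}{t}.$$

When $k$ is exponential in $d$, we compare with Shannon's distortion-rate function $\mathcal D_\Sigma$ [15, Chapter 10]. Let $\lambda_j$ be the eigenvalues of $\Sigma$. For $0<\theta\le\max_j\lambda_j$ and $r_j=\min(\theta,\lambda_j)$, it is given by
$$\mathcal D_\Sigma\Big(\tfrac12\sum_j\ln\frac{\lambda_j}{r_j}\Big)=\sum_j r_j.\tag{4}$$
Its slope is $-2\theta$, so it is $2$-Lipschitz. Every quantizer with output entropy at most $S$ has mean squared error at least
$$\mathcal D_\Sigma(S)\ge d(\det\Sigma)^{1/d}e^{-2S/d}.\tag{5}$$
The output entropy of $P$ is $S(P)=\sum_i m_i\ln(1/m_i)\le\ln k$.

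**Theorem 3.** *Let $\kappa\ge1$, $\kappa^{-1}I\preceq\Sigma\preceq I$ and $k\le e^{\kappa d}$. Every stable configuration satisfies*
$$\mathcal D_\Sigma(S(P))\le H(P)\le\big(1+C_\kappa d^{-1/8}\big)\,\mathcal D_\Sigma(S(P)),$$
*where $C_\kappa$ depends only on $\kappa$.*

## 4. Enlarged Voronoi cells and their relation to the coverage cost

We use the following known facts.

- **(F1)** Marginals of log-concave functions are log-concave [16].
- **(F2)** For the standard Gaussian measure, $A\mapsto\Phi^{-1}(\mu(A))$ is concave under Minkowski combinations of convex sets [17].
- **(F3)** A Gaussian $N(0,\Sigma)$ conditioned on a convex set has covariance at most $\Sigma$ [18].
- **(F4)** A centered log-concave real variable $U$ of variance $T$ satisfies $\mathrm EU_+\ge c\sqrt T$, $\mathrm EU^4\le CT^2$ and $\Pr(U\ge c\sqrt T)\ge c$. These are standard consequences of Borell's lemma [19].

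**Lemma 4.** *With $h=h(m)$, the derivative of $h^2/2$ with respect to $\ln(1/m)$ is $h(h-a)$. This number lies in $(0,1)$, tends to $1$ as $m\to0$, and is at least $c$ for $m\le1/2$. In particular, $h^2\le2\ln(1/m)$.*

*If $\Sigma=I$, every configuration satisfies $|\bar p_i|\le h(m_i)$ and, for $k\ge4$,*
$$2G\le h(1/k)^2.\tag{6}$$

*Proof:* We have $dh/dm=(a-h)/m$ and $h>a$. Also $1-h(h-a)=\operatorname{Var}(Z\mid Z>a)$, which is positive and tends to $0$ as $a\to\infty$. Since $h\to0$ as $m\to1$, the first assertions follow. Among sets of a given mass, a half-space maximizes the integral of a linear function. This gives $|\bar p_i|\le h(m_i)$.

By (1), $2G\le\sum_iF(m_i)$, where $F(m)=mh(m)^2$. We compute
$$F'=h(2a-h),\qquad F''=\frac2m\big((h-a)^2-1\big).$$
The difference $h-a$ decreases in $a$ and equals $\sqrt{2/\pi}$ at $a=0$. Thus $F$ is concave on $(0,1/2]$, and it decreases on $[1/2,1)$. At $m=1/4$ we have $2a>1.34$ and $h<1.28$, so $F'(1/k)>0$. The tangent at $1/k$ therefore lies above $F$ everywhere. Summing over the cells gives (6). ∎

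Define the convex function
$$t_i(x)=\tfrac12\big(|x-p_i|^2-D(x)^2\big)=M(x)-p_i\cdot x+\tfrac12|p_i|^2\ \ge0$$
and the *enlarged cell* $V_i(t)=\{t_i\le t\}$. It is obtained from $V_i$ by moving the bisector with $p_j$ outwards by $t/|p_i-p_j|$. Hence, for continuous $w$ of polynomial growth,
$$\frac d{dt}\Big|_{t=0^+}\int_{V_i(t)}w\,d\mu=\int w\,d\tau_i.\tag{7}$$
We call $\beta_i=\tau_i(\partial V_i)/m_i>0$ the *growth rate* of the cell.

**Lemma 5.** *If $\Sigma=I$, then in every configuration, centroidal or not,*
$$\beta_i\big(G+\tfrac12|p_i|^2\big)\ge h(m_i)^2-1.$$

*Proof:* Take $a$ and $h$ at $m=m_i$. By (F2), the function $t\mapsto\Phi^{-1}(\mu(V_i(t)))$ is concave. At $t=0$ its value is $-a$, and by (7) its slope is $\beta_i/h$. Therefore
$$\Pr(t_i(X)>t)\ge\Pr(Z+a>t\beta_i/h).$$
Integrating over $t\ge0$ gives
$$\beta_i\,\mathrm E\,t_i(X)\ge h\,\mathrm E(Z+a)_+\ge ha\ge h^2-1.$$
Finally, $\mathrm E\,t_i(X)=G+|p_i|^2/2$. ∎

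Condition (3) bounds a weighted growth rate. Its weight is not log-concave, but it is the sum of two log-concave weights.

**Lemma 6.** *Let $P$ be stable, let $v$ be a unit vector, and put $T=v\cdot\Gamma_iv$. After replacing $v$ by $-v$ if necessary, the weight $w(x)=((x-p_i)\cdot v)_+^2$ satisfies, for all $t\ge0$,*
$$\int_{V_i(t)}w\,d\mu\le Tm_i\,e^{t/T}.\tag{8}$$
*If $\Sigma=I$, it also satisfies*
$$\int_{V_i(t)}w(x)\phi(x+p_i)\,dx\le Tm_i\exp\big(t/T-|p_i|^2+C|p_i|\big).\tag{9}$$

*Proof:* The weights for $v$ and $-v$ have integrals over $V_i$ that sum to $Tm_i$. By (3), their $\tau_i$-integrals sum to at most $m_i$. We can therefore choose the sign so that
$$\int w\,d\tau_i\le T^{-1}\int_{V_i}w\,d\mu.$$

For $q\in\mathbb R^d$, put
$$f(s)=\int_{V_i(st)}w(x)\phi(x+sq)\,dx.$$
The set $\{(x,s):t_i(x)\le st\}$ is convex, so $f$ is log-concave on $[0,1]$ by (F1). Thus $f(1)\le f(0)e^{f'(0)/f(0)}$, and $f(0)\le Tm_i$. For $q=0$, (7) gives $f'(0)/f(0)\le t/T$, which proves (8).

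For $\Sigma=I$ and $q=p_i$, the logarithmic derivative has the additional term
$$-|p_i|^2-\frac{\mathrm E_{\mu_i}[w(x)\,p_i\cdot(x-p_i)]}{\mathrm E_{\mu_i}w}.$$
By (F4), $\mathrm E_{\mu_i}w\ge cT$ and $\mathrm E_{\mu_i}w^2\le CT^2$. By Cauchy–Schwarz and (F3), the fraction has absolute value at most $C|p_i|$. This proves (9). ∎

## 5. Guarantees on stable configurations

**Lemma 7.** *There is an absolute constant $c_0>0$ such that the following holds for $\Sigma=I$ and stable $P$. If $k\le d$, then $\beta_i\le1$ for all $i$. If $k>d$ and $\ln k\le c_0d$, then $\beta_i\le1+C\sqrt{(\ln k)/d}$ for all $i$.*

For $k\le d$, choose a unit vector $v$ orthogonal to all differences $p_j-p_i$. The cell and its faces are cylinders in direction $v$. Hence $p_i\cdot v=\bar p_i\cdot v=0$, and the left side of (3) equals $\beta_im_i$. This proves the first case. The second is proved in the Appendix.

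*Proof of Theorem 1:* The upper bound is (6). If $k>d$ and $\ln k>c_0d$, a large enough $C$ makes $\varepsilon\ge2\ln k$. The lower bound then follows from $G\ge0$.

Otherwise, Lemma 7 gives $\beta_i\le1+\delta$, where $\delta=0$ or $\delta=C\sqrt{(\ln k)/d}$. Decreasing $c_0$, we may assume $\delta\le1/4$. Since $|p_i|\le h(m_i)$, Lemma 5 yields
$$(1+\delta)\big(G+\tfrac12h(m_i)^2\big)\ge h(m_i)^2-1,$$
and hence
$$2G\ge(1-2\delta)h(m_i)^2-2\qquad\text{for every }i.\tag{10}$$
Some cell has $m_i\le1/k$. Thus $2G\ge h(1/k)^2-2-4\delta\ln k$, which is the lower bound.

Combining (10) with (6) gives $h(m_i)^2-h(1/k)^2\le4+8\delta\ln k$ for every $i$. The lower bound on the derivative in Lemma 4 turns this into $\ln(1/(km_i))\le C(1+\varepsilon)$. ∎

## 6. Guarantees on the time of the descent

While the gain is too small, Lemma 5 forces large growth rates. We show that these make a bounded, normalized volume of the configuration increase.

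*Proof of Theorem 2:* Put $g_k=h(1/k)^2/2\le\ln k$. Along the descent,
$$\dot G=\sum_im_i|\bar p_i-p_i|^2\ge0.$$
By (1) we also have $\dot G\ge-2G$. Since $2G(0)\ge-\rho^2$, it follows that $2G(t)\ge-1$ for $t\ge B$. Together with (6), this proves the theorem if $g_k<20$.

Now assume $g_k\ge20$. Fix $t\ge28B$ and set
$$\Delta=\max(10,\,14Bg_k/t),\qquad g=g_k-\Delta.$$
Then $g\ge\Delta\ge10$. By (6), it suffices to show $G(t)\ge g$. Suppose not, so that $G<g$ throughout $[0,t]$.

*Step 1: the volume.* Let $\tau_{ij}=\tau_i(V_i\cap V_j)$. Integrating $x\phi=-\nabla\phi$ over $V_i$ gives
$$m_i\bar p_i=\sum_{j\ne i}\tau_{ij}(p_i-p_j).$$
Regard $P$ as a matrix with rows $p_i$. Then $\dot P=(\mathcal L-I)P$, where $\mathcal L$ has diagonal entries $\beta_i$ and annihilates the all-ones vector $\mathbf 1$. The differences $p_i-p_k$ evolve by the induced map on $\mathbb R^k/\mathbb R\mathbf 1$. By Liouville's formula,
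$$\frac d{dt}\ln\operatorname{Vol}(P)=\sum_i\beta_i-(k-1).\tag{11}$$

Put $y_i=g+|p_i|^2/2$ and
$$W=\ln\operatorname{Vol}(P)-\sum_i\ln y_i.$$
Expanding the exterior product gives $\operatorname{Vol}(P)\le\sum_i\prod_{j\ne i}|p_j|$. Since $y_j\ge\max(1,|p_j|)$, we have $W\le\ln k$. Also $y_i(0)\le\ln k+\rho^2$. Therefore
$$W(t)-W(0)\le kB.\tag{12}$$

*Step 2: the growth of $W$.* Write $h_i=h(m_i)$. Lemma 5 gives $\beta_iy_i\ge h_i^2-1$, and Lemma 4 gives $\dot y_i\le|p_i|h_i-|p_i|^2$. By (11),
$$\dot W\ge\sum_i\frac{z_i}{y_i},\qquad z_i=\tfrac12h_i^2-g-1+\tfrac12(h_i-|p_i|)^2.$$
The upper bound on the derivative in Lemma 4 implies
$$z_i\ge\Delta-1-\ln^+(km_i).$$
Moreover,
$$g\le y_i\le g+h_i^2+(h_i-|p_i|)^2=3g+2+2z_i.$$

At least $k/2$ cells have $km_i\le2$. Each of them has $z_i\ge0.8\Delta$, and so
$$\frac{z_i}{y_i}\ge\frac{0.8\Delta}{3g+2+1.6\Delta}\ge\frac{\Delta}{6g}.$$
Every other cell satisfies $z_i/y_i\ge-km_ie^{1-\Delta}/g$, because $\ln u\le u$. Summing,
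$$\dot W\ge\frac kg\Big(\frac\Delta{12}-e^{1-\Delta}\Big)\ge\frac{k\Delta}{13g}.$$
With (12), this gives $t\le13gB/\Delta<t$, a contradiction. ∎

**Example: $D^2$ sampling.** Draw $p_1$ from $\phi$, and each further sensor from the current density $D^2\phi/H$. This is the continuous form of the sampling in [3].

With probability $1-O(1/d)$ we have $|p_1|\le2\sqrt d$. Then $\mathrm ED^4\le Cd^2$ at every step, and $H\ge cd$ by (5). By Cauchy–Schwarz, a set of Gaussian measure $\eta$ receives the next sensor with probability at most $C\sqrt\eta$.

A union bound shows that, with probability $1-O(1/d)$, every sensor has norm at most $d^3$ and lies at distance at least $d^{-4}$ from the affine hull of its predecessors. Thus $B=O(\ln d)$. The descent then reaches $H_k^*+O(1)$ in time $O(\ln k\ln d)$.

## 7. Guarantees for exponentially many sensors

In this section constants may depend on $\kappa$, and $\mathrm{KL}$ denotes relative entropy. We need two more known facts.

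- **(F5)** If $U$ has a log-concave density $f$ on $\mathbb R^d$, then $\operatorname{Var}\ln f(U)\le d$ [20].
- **(F6)** We have $\operatorname{Var}_\mu f\le\mathrm E_\mu|\nabla f|^2$. Also, replacing a vector $U$ by $\sqrt{1-s}\,U+\sqrt s\,Z$, with $Z$ an independent standard Gaussian vector, multiplies its relative entropy to $N(0,I)$ by at most $1-s$. Both follow from the Gaussian logarithmic Sobolev inequality [21].

Write $H=H(P)$ and $S=S(P)$. By (1) and (5), $cd\le\mathcal D_\Sigma(S)\le H\le\operatorname{tr}\Sigma\le d$. We may therefore assume that $d$ is large. Take $\Sigma=\operatorname{diag}(\lambda_j)$, and choose $\theta\in[c,1]$ so that
$$\sum_j\min(\theta,\lambda_j)=H-d^{3/4}.\tag{13}$$

Let $N$ be the index of the cell containing $X$. Put $Y=p_N$ and $e_j=\mathrm E(X_j-Y_j)^2$. Since $P$ is centroidal,
$$\mathrm EX_jY_j=\mathrm EY_j^2=\lambda_j-e_j.$$

Fix $s=d^{-1/4}$ and a set $J$ of coordinates. Let $A=\operatorname{diag}(\alpha_j)$, where $\alpha_j=\sqrt{1-s}$ for $j\in J$ and $\alpha_j=1$ otherwise. With $\tilde X$ an independent copy of $X$, set
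$$X'=AX+(I-A^2)^{1/2}\tilde X.$$
Then $X'$ again has law $\mu$. Let $\nu_i$ be its law given $N=i$, and put $S'=\sum_im_i\mathrm{KL}(\nu_i\|\mu)$. Note that $S=\sum_im_i\mathrm{KL}(\mu_i\|\mu)$. Stability limits how much information about $N$ this noise can destroy.

**Lemma 8.** *For every $J$,*
$$S-S'\le\frac s{2\theta}\sum_{j\in J}(\lambda_j-e_j)+C\sqrt d.$$

*Proof:* We consider two kinds of cells.

*Case 1: the second largest eigenvalue of $\Gamma_i$ is below $\theta$.* By (F3), the ordered eigenvalues of $\Gamma_i$ are at most those of $\Sigma$. So (13) gives $\operatorname{tr}\Gamma_i\le H+1-d^{3/4}$.

The variable $\operatorname{tr}\Gamma_N=\mathrm E[D(X)^2\mid N]$ has mean $H$. By (F6), its variance is at most $4H\le4d$. These cells therefore have total mass at most $Cd^{-1/2}$. Their contribution to $S$ is at most $Cd^{-1/2}\ln k+1\le C\sqrt d$.

*Case 2: two eigenvalues of $\Gamma_i$ are at least $\theta$.* Choose a unit vector $v\perp(I-A)p_i$ with $v\cdot\Gamma_iv\ge\theta$, and give it the sign required by Lemma 6. The law $\nu_i$ is log-concave, with mean $Ap_i$ and covariance $A\Gamma_iA+(I-A^2)\Sigma\preceq I$. Under $\nu_i$, the variable $v\cdot(x-p_i)$ is centered and has standard deviation at least $\sqrt\theta-s$. By (F4), $\nu_i(w\ge c)\ge c$.

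Let $f_i=\ln(d\nu_i/d\mu)$ and $b_i^2=\operatorname{Var}_{\nu_i}f_i+\operatorname{Var}_{\nu_i}t_i$. By Chebyshev's inequality, there is a set of $\nu_i$-measure at least $c$ on which
$$w\ge c,\qquad f_i\le\mathrm{KL}(\nu_i\|\mu)+Cb_i,\qquad t_i\le\mathrm E_{\nu_i}t_i+Cb_i.$$
Its $\mu$-measure is at least $c\exp(-\mathrm{KL}(\nu_i\|\mu)-Cb_i)$. Substituting in (8), we obtain
$$\ln(1/m_i)\le\mathrm{KL}(\nu_i\|\mu)+\theta^{-1}\mathrm E_{\nu_i}t_i+C(1+b_i).\tag{14}$$

We now multiply (14) by $m_i$ and sum. Its right side is nonnegative, so there we may sum over all cells. By (F5) and the formula for $t_i$,
$$b_i^2\le2d+2\operatorname{Var}_{\nu_i}\ln\phi+2\operatorname{Var}_{\nu_i}M+2|p_i|^2.$$
We have $\sum_im_i\nu_i=\mu$, $\operatorname{Var}_\mu\ln\phi=d/2$, and $\operatorname{Var}_\mu M\le\mathrm E|Y|^2\le d$ by (F6). Hence $\sum_im_ib_i\le C\sqrt d$.

Finally, $\mathrm EM(X')=\mathrm EM(X)$ and $t_N(X)=0$. Therefore
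$$\sum_im_i\mathrm E_{\nu_i}t_i=\mathrm E[Y\cdot(X-X')]=(1-\sqrt{1-s})\sum_{j\in J}(\lambda_j-e_j).$$
The lemma follows from $1-\sqrt{1-s}\le s/2+s^2$ and $s^2d=\sqrt d$. ∎

*Proof of Theorem 3:* For $0<r_j\le\lambda_j$, put $r_j'=\alpha_j^2r_j+(1-\alpha_j^2)\lambda_j$ and
$$K=\sum_im_i\mathrm{KL}\big(\mu_i\|N(p_i,\operatorname{diag}r)\big),\qquad K'=\sum_im_i\mathrm{KL}\big(\nu_i\|N(Ap_i,\operatorname{diag}r')\big).$$
Expanding the Gaussian densities gives
$$S=K+\frac12\sum_j\Big[\ln\frac{\lambda_j}{r_j}-\frac{e_j-r_j}{r_j}\Big],\qquad S'=K'+\frac12\sum_j\Big[\ln\frac{\lambda_j}{r_j'}-\frac{\alpha_j^2(e_j-r_j)}{r_j'}\Big].\tag{15}$$

The noise maps each reference Gaussian in $K$ to the corresponding one in $K'$. So $K'\le K$ by data processing. If $J$ contains all coordinates, then
$$K'\le(1-s)K.\tag{16}$$
Indeed, after standardizing the two reference Gaussians, coordinate $j$ receives the noise fraction $s\lambda_j/r_j'\ge s$. Thus (16) follows from (F6) and data processing.

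*Step 1: the errors in each coordinate.* Let $u_j=\min(\theta,\lambda_j)-e_j$. Take $J=\{j:u_j>0\}$ and $r_j=e_j$. For $j\in J$ we have $\lambda_j-e_j\ge u_j$ and $1/e_j\ge1/\theta+u_j$. By (15),
$$\begin{aligned}S-S'&\ge\frac12\sum_{j\in J}\ln\big(1+s(\lambda_j-e_j)(\theta^{-1}+u_j)\big)\\&\ge\frac s{2\theta}\sum_{j\in J}(\lambda_j-e_j)+\frac s2\sum_{j\in J}u_j^2-Cs^2d.\end{aligned}$$
Lemma 8 gives $\sum_{j\in J}u_j^2\le Cd^{3/4}$, and hence $\sum_{j\in J}u_j\le Cd^{7/8}$. By (13), the sum of all the $u_j$ is $-d^{3/4}$. Thus
$$\sum_j|e_j-\min(\theta,\lambda_j)|\le Cd^{7/8}.\tag{17}$$

*Step 2: the entropy.* Now let $J$ contain all coordinates, and take $r_j=\min(\theta,\lambda_j)\ge c$. Then
$$r_j'/r_j=1+s(\lambda_j-r_j)/\theta,\qquad |1/r_j-\alpha_j^2/r_j'|\le Cs.$$
By (15), (16) and (17),
$$S-S'\ge sK+\frac s{2\theta}\sum_j(\lambda_j-e_j)-Csd^{7/8}-Cs^2d.$$
Lemma 8 now gives $K\le Cd^{7/8}$. Using (15) and (17) once more,
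$$S\le\frac12\sum_j\ln\frac{\lambda_j}{r_j}+Cd^{7/8}.$$
Since $\mathcal D_\Sigma$ is decreasing and $2$-Lipschitz, (4) and (13) yield $\mathcal D_\Sigma(S)\ge H-Cd^{7/8}$. As $\mathcal D_\Sigma(S)\ge cd$, the theorem follows. ∎

The proof also describes the local optima. By (17), their error is distributed over the coordinates as in Shannon's formula (4), up to $o(d)$ in total. Since $K=o(d)$, their cells are on average close to Gaussian in relative entropy per dimension.

## 8. Conclusions and future work

For the standard Gaussian with $k\to\infty$ and $\ln k=o(d)$, every local minimum has asymptotically optimal gain. For $4\le k\le d+1$, an affinely independent initialization affects the time bound for the descent only logarithmically. For exponentially many sensors and well-conditioned Gaussians, every local minimum is asymptotically optimal for its entropy.

We have not shown that $S(P)$ can be replaced by $\ln k$ in Theorem 3. That would require ruling out local minima in which most sensors serve exponentially less mass than average. It also remains to extend the time bound to $k>d+1$ and to the discrete Lloyd iteration, and to treat non-Gaussian densities and finite samples.

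## Appendix: Proof of Lemma 7 for $k>d$

Assume $\ln k\le c_0d$. The constants below do not depend on $c_0$, which we take small. In particular, $d$ is large. Fix a cell, drop its index from $p_i,m_i,\Gamma_i$, and write $\xi=x-p$.

Put $\psi(u)=u-1-\ln u$, which decreases on $(0,1]$. The Gaussian has the largest entropy for a given covariance, so
$$\ln(1/m)=\mathrm{KL}(\mu_i\|\mu)\ge\tfrac12|p|^2+\tfrac12\operatorname{tr}\psi(\Gamma).\tag{18}$$

*Step 1: two eigenvalues of $\Gamma$ are at least $3/4$.* Apply the divergence theorem to $(p\cdot\xi)_+\,\xi\,\phi$ on the cell. The boundary term is nonnegative and $\xi\cdot x\ge p\cdot\xi$. Hence
$$\mathrm E_{\mu_i}(p\cdot\xi)_+^2\le(d+1)\,\mathrm E_{\mu_i}(p\cdot\xi)_+.$$
Thus $\mathrm E_{\mu_i}(p\cdot\xi)_+\le d+1$, and (F4) gives $p\cdot\Gamma p\le Cd^2$.

Let $T\le1$ be the largest eigenvalue of $\Gamma$. Let $v$ be a corresponding unit eigenvector, signed as in Lemma 6. Then $\sqrt T\,|p\cdot v|\le Cd$. Put $b^2=\min(1,2T)$ and $p'=p-(p\cdot v)v$.

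Consider $x=p+bZ$, where $Z$ is a standard Gaussian vector. With probability at least $c/d$,
$$1/d\le v\cdot Z\le2/d,\qquad p'\cdot Z\le0,\qquad |Z|^2\ge d-1.$$
Moreover,
$$t_i(x)=\max_j\big(b(p_j-p)\cdot Z-\tfrac12|p_j-p|^2\big),$$
so $\mathrm Ee^{t_i(x)/b^2}\le k$. By Markov's inequality, we may add the condition $t_i(x)\le b^2\ln(Ckd)$ and keep probability at least $c/d$.

On this event $w(x)\ge b^2/d^2$. The ratio of $\phi(x)$ to the density of $p+bZ$ is
$$b^d\exp\big(-\tfrac12|p|^2-b\,p\cdot Z+\tfrac12(1-b^2)|Z|^2\big)\ge c\exp\big(-\tfrac12|p|^2-\tfrac d2\psi(b^2)\big).$$
Substitute in (8), using $T\le b^2\le2T$ and $d<k$. This gives
$$\ln(1/m)\le\tfrac12|p|^2+\tfrac d2\psi(b^2)+C\ln k.$$
Comparing with (18),
$$d\,\psi(T)\le\operatorname{tr}\psi(\Gamma)\le d\,\psi(b^2)+Cc_0d.$$
If $T\le1/2$, then $\psi(T)-\psi(b^2)=\ln2-T>0.19$, which is impossible for small $c_0$. Hence $b=1$ and $\operatorname{tr}\psi(\Gamma)\le Cc_0d$. For small $c_0$, at least two eigenvalues must be $3/4$ or more.

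*Step 2: $m\ge k^{-C}$.* By Step 1, there is a unit vector $v\perp p$ with $v\cdot\Gamma v\ge3/4$. Sign it as in Lemma 6. Since $\mathrm Ee^{M(X)}\le k$, the event
$$v\cdot X\ge1,\qquad |p\cdot X|\le|p|,\qquad M(X)\le\ln(20k)$$
has probability at least $0.05$. On it,
$$w(X)\ge1,\qquad t_i(X)\le\ln(20k)+|p|+\tfrac12|p|^2,\qquad \frac{\phi(X+p)}{\phi(X)}\ge e^{-|p|-|p|^2/2}.$$
Substituting in (9) yields
$$\ln(1/m)\le\tfrac16|p|^2+C|p|+C\ln k.$$
By (18), $|p|^2\le2\ln(1/m)$. Therefore $\ln(1/m)\le C\ln k$.

*Step 3: the growth rate.* A slab of width $m$ has Gaussian measure at most $m/2$. So the centroid $p$ is at distance at least $m/2$ from each bisector, and $|p-p_j|\ge m$ for every other sensor.

Put $u=2\ln(k/m)\le C\ln k$ and $r^2=d-1-2\sqrt{du}$. For small $c_0$, we have $r^2\ge d/2$. On any hyperplane, the integral of $\phi$ over $\{|\xi|\le r\}$ is at most $\Pr(\chi^2_{d-1}\le r^2)\le e^{-u}$. Hence
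$$\tau_i(|\xi|\le r)\le ke^{-u}/m=m/k.$$
Summing (3) over an orthonormal basis gives $\int|\xi|^2d\tau_i\le dm$. So $\tau_i(|\xi|>r)\le dm/r^2$, and
$$\beta_i\le\frac1k+\frac d{r^2}\le1+C\sqrt{\frac{\ln k}d}.\qquad∎$$
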